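\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\uD}{\underline D}
\newcommand{\yi}{y_{\mathrm{init}}}
\newcommand{\dg}{\mathrm{diag}}
\newcommand{\nm}{\mathrm{norm}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What Does Anisotropy Cost Unclipped AdaGrad?\\ Sharp Failure Probabilities under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often unclipped AdaGrad fails on smooth convex problems whose noise has only bounded variance. Failure means that the squared gradient norm, averaged over $T$ steps, exceeds $\varepsilon$. For one tuning, Mazumder et al.\ obtained a failure probability of order $T^{-2}$ and attributed it to \emph{anisotropic miscalibration}. We show that the true order is $T^{-1}$, up to logarithms, for every tuning and already on two-dimensional quadratics. The best tuning needs $\Theta(L\Delta\sigma^2\varepsilon^{-2}\delta^{-1})$ iterations to reach confidence $1-\delta$. Anisotropy is the cause: AdaGrad-Norm, which has a single denominator, replaces $\delta^{-1}$ by $\widetilde\Theta(\min\{\delta^{-3/4},(L\Delta/\varepsilon)\delta^{-1/2}\})$ in every dimension. At a fixed stepsize $h$, its failure probability is $\widetilde\Theta(T^{-1})$, $\widetilde\Theta(T^{-3/2})$ or $\widetilde\Theta(T^{-2})$, with transitions exactly at $\sqrt\varepsilon=Lh$ and $\sqrt\varepsilon=2Lh$.
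\end{abstract}
\tableofcontents

\section{Introduction}

We consider the problem
\[
\min_{x\in\mathbb R^d}f(x),
\]
where $f$ is accessed through unbiased stochastic gradients of bounded variance. A run of length $T$ is judged by its average stationarity
\[
S_T\coloneqq\frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|^2 .
\]
Algorithm~\ref{alg} shows the two standard forms of AdaGrad \cite{SM,DHS,WWB}. Neither clips the gradient, and both put the current gradient into the denominator. They coincide when $d=1$.

\begin{algorithm}[H]
\caption{Diagonal AdaGrad and AdaGrad-Norm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\mathbb R^d$ and a \emph{tuning} $h>0$, $\yi\ge0$, $\epsilon_0\ge0$ with $\uD\coloneqq\sqrt{\yi}+\epsilon_0>0$
\State Set every entry of $y_0$ to $\yi$
\For{$t=0,\dots,T-1$}
\State $g_t=\nabla f(x_t)+\xi_t$
\State \emph{Diagonal:} $y_{t+1}=y_t+g_t^{\odot2}$ and $D_{t+1}=\operatorname{diag}(\sqrt{y_{t+1}}+\epsilon_0)$
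\State \emph{Norm:} $y_{t+1}=y_t+\|g_t\|^2$ and $D_{t+1}=\sqrt{y_{t+1}}+\epsilon_0$
\State $x_{t+1}=x_t-hD_{t+1}^{-1}g_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Mazumder et al.\ \cite{source} recently proved that diagonal AdaGrad, with clipping and a calibrated stepsize and warm start, achieves $\PP(S_T>\varepsilon)\le\delta$ at a cost polylogarithmic in $1/\delta$. To show that clipping is needed, their Proposition~1 gives a convex example in the plane. A shock at the first step inflates one denominator, and the unclipped method fails with probability of order $T^{-2}$. Hence it needs $T=\Omega(\sigma\delta^{-1/2})$. They call this effect anisotropic miscalibration.

The example leaves three matters open. It treats one tuning, so a better warm start might replace clipping. It has no matching upper bound. Finally, its objective is separable and its failure probability is computed from one coordinate, so it does not show that anisotropy costs anything. We therefore ask:
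\begin{quote}\centering\itshape
How large can the failure probability of unclipped AdaGrad be, and how much of it is due to giving each coordinate its own denominator?
\end{quote}
We answer both parts with matching lower and upper bounds.

\subsection{Our Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{An Optimal Lower Bound for Every Tuning (Proposition~\ref{prop:tilt}).} On a convex quadratic in the plane, with i.i.d.\ symmetric noise, diagonal AdaGrad fails with probability $\Omega(\min\{1,L\Delta\sigma^2/(\varepsilon^2T)\})$. This raises $\delta^{-1/2}$ to $\delta^{-1}$, whatever the stepsize and warm start.
\item \textbf{Exact Tail Exponents (Theorem~\ref{thm:fixed}).} At a fixed tuning, the failure probability of diagonal AdaGrad decays with exponent $1$ when $d\ge2$. For AdaGrad-Norm the exponent is $1$, $3/2$ or $2$, depending only on $\sqrt\varepsilon/(Lh)$. On separable objectives, diagonal AdaGrad with a small stepsize also has exponent $2$.
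\item \textbf{A Separation That Survives Tuning (Theorem~\ref{thm:tuned}).} We find the optimally tuned complexity of diagonal AdaGrad up to universal constants, and that of AdaGrad-Norm up to a squared logarithm. The second is polynomially smaller in $1/\delta$.
\item \textbf{A Potential for Leaving Stationarity (Lemmas~\ref{lem:pot} and~\ref{lem:rec}).} Our upper bounds run the descent argument on the gap between $f$ and its Lipschitz envelope. This bounds the probability that a small gradient becomes large again.
\end{itemize}

\subsection{Preliminaries}
Fix $L,\Delta,\sigma,\varepsilon>0$. An \emph{instance} consists of an objective, a starting point and a noise process with the following properties.

\begin{assumption}\label{ass:f}
The function $f:\mathbb R^d\to\mathbb R$ is convex, $\nabla f$ is $L$-Lipschitz, and $f(x_0)-f^\star\le\Delta$, where $f^\star=\inf f$.
\end{assumption}
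\begin{assumption}\label{ass:noise}
The noise is adapted to a filtration $(\mathcal F_t)$. With $\EE_{t-1}=\EE[\,\cdot\mid\mathcal F_{t-1}]$, it satisfies $\EE_{t-1}\xi_t=0$ and $\EE_{t-1}\|\xi_t\|^2\le\sigma^2$.
\end{assumption}

Such an objective is $\ell$-smooth in the generalized sense of \cite{Li,source} whenever $\ell(0)\ge L$. Our lower bounds therefore apply to every smoothness class in \cite{source}.

For a given tuning and dimension, let $p_T^{\dg}$ and $p_T^{\nm}$ be the supremum of $\PP(S_T>\varepsilon)$ over all instances. Let $T^{\dg}(\delta)$ and $T^{\nm}(\delta)$ be the least $T$ for which some tuning gives $p_T\le\delta$. That tuning may depend on $L,\Delta,\sigma,\varepsilon,\delta,d$ and $T$. We write
\[
\nabla_t=\nabla f(x_t),\qquad \kappa=\frac{L\Delta}{\varepsilon},\qquad N=\frac{L\Delta\sigma^2}{\varepsilon^2},\qquad \beta=\frac{Lh^2}{\Delta}.
\]
Throughout, $\varepsilon$ is small enough that $\kappa\ge\kappa_0$, a universal constant. We do not optimize constants, and $\kappa_0=10^{13}$ suffices. The letters $c$ and $K$ denote positive universal constants that may change from line to line.

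\section{Anisotropic Miscalibration at Every Tuning}

Freezing a coordinate for $T$ steps takes a shock of order $T$. Bounded variance allows such a shock with probability of order $T^{-2}$ per step. The failure probability is thus governed by the number of steps at which a shock would do harm. The example of \cite{source} uses one such step. By coupling two coordinates we obtain $T/4$ of them.

\begin{proposition}[Tilted quadratic]\label{prop:tilt}
Let $d\ge2$. For every tuning and every $T\ge1$, there is an instance with a quadratic objective and i.i.d.\ symmetric noise on which diagonal AdaGrad satisfies
\[
\PP(S_T>\varepsilon)\ \ge\ c\min\Bigl\{1,\frac{N}{\min\{\beta,1\}\,T}\Bigr\}\ \ge\ c\min\Bigl\{1,\frac NT\Bigr\}.
\]
\end{proposition}

\begin{proof}[Proof sketch]
The main case is $\beta\le1$. Take $f(x)=\frac\lambda2[(x_1-\theta x_2)^2+(\theta x_2)^2]$, a valley tilted slightly from the second axis, and start on its floor. Choose $\theta$ so that the second coordinate needs order $T$ steps to descend the valley. A shock in the first quarter of the run freezes the first coordinate. The second has its own denominator and keeps moving, which drags the iterate up the side of the valley. See Appendix~\ref{app:tilt}.
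\end{proof}

With a single denominator, a shock freezes all coordinates together and this construction is unavailable. The next proposition lists the mechanisms that remain.

\begin{proposition}[One-dimensional lower bounds]\label{prop:one}
The following bounds hold for both methods in every dimension. All are attained with i.i.d.\ noise.
\begin{enumerate}[label=(\alph*)]
\item If $\beta\le1$, then $p_T\ge c\,(\min\{1,N/(\beta T)\})^2$.
\item If $\beta\ge64/\kappa$, then $p_T\ge c\min\{1,\min\{\beta,1\}N/T\}$. Here the objective is quadratic and the noise is symmetric.
\item Fix the tuning and let $T\to\infty$. If $\sqrt\varepsilon<Lh$, then $p_T=\Omega(T^{-1})$. If $\sqrt\varepsilon<2Lh$, then $p_T=\Omega(T^{-3/2})$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
In (a), the shock arrives before the initial descent is over. In (b) and the first half of (c), it throws the iterate off the minimizer and slows its return. One step moves the iterate by at most $h$, so this only reaches gradients below $Lh$. To approach $2Lh$, we first use a shock of size $\sqrt T$, which occurs at some time with constant probability. It displaces the iterate for order $\sqrt T$ steps. The freezing shock falls within those steps with probability of order $\sqrt T\cdot T^{-2}$. See Appendix~\ref{app:one}.
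\end{proof}

\section{Related Work}

\begin{table}[ht]
\centering\small
\caption{Dependence of the iteration count on $\delta$, without clipping and under bounded variance. The criterion is $S_T\le\varepsilon$, except in the first row, where it is the last-iterate function gap.}
\medskip
\begin{tabular}{llll}
\toprule
Work & Method & Setting & Iterations\\
\midrule
Chezhegov et al.\ \cite{Che} & AdaGrad, $d=1$ & convex & $\Omega(\delta^{-1/2})$\\
Mazumder et al.\ \cite{source} & diagonal, $d=2$ & convex, one tuning & $\Omega(\delta^{-1/2})$\\
Jin et al.\ \cite{JWW} & AdaGrad-Norm & nonconvex & $\widetilde O(\delta^{-2})$\\
Jin et al.\ \cite{JLZ} & Adam & nonconvex & $\widetilde O(\delta^{-1})$\\
\midrule
This work & diagonal, $d\ge2$ & convex or not, best tuning & $\Theta(\delta^{-1})$\\
This work & AdaGrad-Norm & convex, best tuning & $\widetilde\Theta(\min\{\delta^{-3/4},\kappa\delta^{-1/2}\})$\\
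\bottomrule
\end{tabular}
\end{table}

\textbf{Lower Bounds for AdaGrad.} The idea of freezing the denominator with one rare shock comes from Chezhegov et al.\ \cite{Che}, and the idea of freezing one coordinate out of two comes from \cite{source}. Ou and Wang \cite{OW} use a cascade of shocks on one fixed scalar instance to exclude polynomial rates with polylogarithmic confidence dependence for the averaged iterate. The failure probability that they exhibit is $\exp(-O(\log^2T))$. Lower bounds in terms of accuracy, including under infinite variance, appear in \cite{JMM,Liu,When}. The Bernoulli oracle in Proposition~\ref{prop:one}(a) is a standard device, used for example in \cite{Arj}.

\textbf{Upper Bounds without Clipping.} Polynomial confidence bounds for AdaGrad-Norm are given in \cite{WWB,Faw,JWW}. We take from \cite{WWB,Faw} the comparison with a predictable denominator, and from \cite{Li,source} the localization to a level set. Jin, Liang and Zou \cite{JLZ} show that the preconditioned gradient energy of Adam has light tails, and deduce $S_T=\widetilde O(1/\sqrt{\delta T})$. Our Lemma~\ref{lem:energy} with $\Phi=f-f^\star$ is the AdaGrad analogue of their estimate. Their conversion to Euclidean norms loses a factor $\delta^{-1/2}$. We show that this loss is unavoidable for diagonal AdaGrad, and that it can be reduced for AdaGrad-Norm on convex problems. We know of no earlier separation between the tail exponents of the two methods.

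\textbf{Counting Large Jumps.} For SGD with truncated heavy-tailed steps, Wang, Oh and Rhee \cite{WOR} show that escape times depend on the number of jumps needed to cross a basin. The thresholds $Lh$ and $2Lh$ have a similar origin. In AdaGrad, however, each jump changes the scale of all later ones. This produces the exponent $3/2$ and stops the exponents at $2$.

\section{Matching Upper Bounds}

\subsection{Localization Near Stationary Points}
The usual descent argument bounds the total preconditioned gradient energy, but does not say when that energy is spent. Proposition~\ref{prop:tilt} works by postponing it. To rule this out for AdaGrad-Norm, we use a potential that vanishes as soon as the gradient is small. For $a>0$, let
\[
f_a(x)=\inf_z\{f(z)+a\|x-z\|\},\qquad \Phi_a=f-f_a .
\]
The function $f_a$ is the Pasch--Hausdorff envelope of $f$ \cite{RW}. It is finite, convex and $a$-Lipschitz. Let $v_a(x)$ be $\nabla f(x)$ minus the least-norm subgradient of $f_a$ at $x$.

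\begin{lemma}[Envelope gap]\label{lem:pot}
We have $\Phi_a\ge0$, with $\Phi_a(x)=0$ whenever $\|\nabla f(x)\|\le a$. The pair $(\Phi,v)=(\Phi_a,v_a)$ satisfies
\begin{equation}\label{eq:semi}
\Phi(x')\le\Phi(x)+\ip{v(x)}{x'-x}+\tfrac L2\|x'-x\|^2,\qquad \|v(x)\|^2\le2L\Phi(x).
\end{equation}
Moreover,
\begin{equation}\label{eq:excess}
\|\nabla f\|\le a+\sqrt{2L\Phi_a},\qquad 2\ip{v_a}{\nabla f}\ge\|v_a\|^2+(\|\nabla f\|^2-a^2)_+ .
\end{equation}
\end{lemma}

All lemmas are proved in Appendix~\ref{app:lem}. Let $\widehat D_t$ be the value that $D_{t+1}$ would take if $\xi_t$ were zero. It is $\mathcal F_{t-1}$-measurable. Put
\[
\Gamma_t=h\widehat D_t^{-1},\qquad w_t=D_{t+1}^{-1}g_t,\qquad \gamma=h/\uD,\qquad \nu=\gamma\sigma^2+Lh^2 .
\]
For AdaGrad-Norm, $\Gamma_t$ is a scalar. Let $n$ be the number of denominators, so $n=d$ or $n=1$, and $\|w_t\|^2\le n$.

We call $(\Phi,v)$ \emph{admissible} if it is $(f-f^\star,\nabla f)$, or if it is $(\Phi_a,v_a)$ and the method is AdaGrad-Norm. Write $v_t=v(x_t)$ and $A_t=\ip{v_t}{\Gamma_t\nabla_t}$. Every admissible pair satisfies \eqref{eq:semi} and
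\begin{equation}\label{eq:align}
0\le\ip{v_t}{\Gamma_tv_t}\le2A_t .
\end{equation}
For $\Phi_a$, this follows from \eqref{eq:excess} because $\Gamma_t$ is a scalar. It is the step that anisotropy breaks.

\begin{lemma}[One-step descent]\label{lem:step}
For an admissible pair,
\[
\Phi(x_{t+1})\le\Phi(x_t)-\tfrac12A_t+X_t+\gamma\sigma^2\,\EE_{t-1}\|w_t\|^2+\tfrac12Lh^2\|w_t\|^2,
\]
where $\EE_{t-1}X_t=0$, $\ \EE_{t-1}X_t^2\le8\gamma\sigma^2A_t$ and $|X_t|\le2h\sqrt{2nL\Phi(x_t)}$.
\end{lemma}

\begin{lemma}[Summed descent]\label{lem:energy}
Take an admissible pair and a random time $\rho\in\{0,\dots,T\}$ with $\{\rho\le t\}\in\mathcal F_{t-1}$ for all $t$. Suppose that $\Phi(x_\rho)\le\Phi_0$ on $\{\rho<T\}$, for a constant $\Phi_0\ge0$. For $\delta\in(0,1)$, set
\[
\Lambda=\log\Bigl[\frac3\delta\Bigl(1+\frac{2T(\sigma^2+4L\Delta+2nL^2h^2T^2)}{\uD^2}\Bigr)\Bigr],\qquad F=2\Phi_0+72n\nu\Lambda^2 .
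\]
With probability at least $1-\delta$, we have $\Phi(x_t)\le F$ for all $\rho\le t<T$, and $\sum_{\rho\le t<T}A_t\le4F$.
\end{lemma}

To return to Euclidean norms, let $U_t=\sum_{r<t}\|\nabla_r\|^2$ and $\Xi_t=\sum_{r<t}\|\xi_r\|^2$. Minkowski's inequality gives
\begin{equation}\label{eq:Dhat}
\|\widehat D_r\|\le\uD+\sqrt{U_t}+\sqrt{\Xi_t}\qquad(r<t).
\end{equation}
For $u>0$ we have $u\sqrt{U_t}\le(u^2+U_t)/2$, and therefore
\begin{equation}\label{eq:conv}
\sum_{r<t}\ip{\nabla_r}{\Gamma_r\nabla_r}\le hu\quad\Longrightarrow\quad U_t\le u^2+2u\bigl(\uD+\sqrt{\Xi_t}\bigr).
\end{equation}
Let $\tau_u$ be the first $t<T$ with $\sum_{r\le t}\ip{\nabla_r}{\Gamma_r\nabla_r}>hu$, or $T$ if there is none. Then $\{t<\tau_u\}\in\mathcal F_{t-1}$, and \eqref{eq:conv} applies to every $t\le\tau_u$.

\subsection{Tail Exponents at a Fixed Tuning}
For AdaGrad-Norm to fail, a large gradient and a large denominator must occur at the same time. We track the probability
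\[
\pi_a(H)=\PP\bigl(\exists\,t<\tau_u:\ \|\nabla_t\|>a\text{ and }D_t\ge H\bigr).
\]
The next lemma turns a bound at gradient level $a$ into a bound just above level $a+Lh$.

\begin{lemma}[Level recursion]\label{lem:rec}
Consider AdaGrad-Norm. Put $J=2u+u^2/\uD$ and $H_k=2^k\uD$. On every sample path,
\begin{equation}\label{eq:occ}
\sum_{t<\tau_u}\one\{D_t\le H\}\|\nabla_t\|^2\le JH\qquad(H\ge\uD).
\end{equation}
For all $a,\eta>0$ and $H>2\uD$,
\begin{align}
\pi_a(H)&\le4(JH+\sigma^2T)/H^2,\label{eq:base}\\
\pi_{a+Lh+\eta}(H)&\le8J\Bigl(1+\frac{\sigma^2}{a^2}\Bigr)\Bigl(1+\frac{2L\nu}{\eta^2}\Bigr)\sum_{k\ge0}\frac{H_k\,\pi_a(H_k)}{\max\{H_k,H\}^2}.\label{eq:rec}
\end{align}
\end{lemma}

Applying the recursion zero, one or two times matches the three lower bounds of Proposition~\ref{prop:one}.

\begin{theorem}[Tail exponents]\label{thm:fixed}
Fix $L,\Delta,\sigma,\varepsilon,d$ and any tuning, and let $T\to\infty$. Below, $\widetilde\Theta$ hides constants that depend on these quantities, and powers of $\log T$.
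\begin{enumerate}[label=(\alph*)]
\item If $d\ge2$, then $p_T^{\dg}=\widetilde\Theta(T^{-1})$.
\item Uniformly in $d\ge1$,
\[
p_T^{\nm}=\begin{cases}
\widetilde\Theta(T^{-1}),&\sqrt\varepsilon<Lh,\\
\widetilde\Theta(T^{-3/2}),&Lh<\sqrt\varepsilon<2Lh,\\
\widetilde\Theta(T^{-2}),&2Lh<\sqrt\varepsilon.
\end{cases}
\]
\item If $\varepsilon>4dL^2h^2$, the worst failure probability of diagonal AdaGrad over instances with separable objectives $f(x)=\sum_if_i(x_i)$ is $\widetilde\Theta(T^{-2})$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:fixed}.

\subsection{Calibrating Parameters}
For AdaGrad-Norm, the stepsize trades one risk against another. A small step prolongs the initial descent, and Proposition~\ref{prop:one}(a) requires $T\ge cN/(\beta\sqrt\delta)$. A large step lets a shock undo the descent, and Proposition~\ref{prop:one}(b) requires $T\ge c\beta N/\delta$ when $64/\kappa\le\beta\le1$. One can balance the two at $\beta\approx\delta^{1/4}$, or remove the second by taking $\beta$ below $1/\kappa$. For diagonal AdaGrad, Proposition~\ref{prop:tilt} shows that neither choice helps.

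\begin{theorem}[Optimally tuned complexity]\label{thm:tuned}
There is a universal $\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and $\varepsilon\le\sigma^2$. For every $d\ge2$,
\[
c\,\frac N\delta\le T^{\dg}(\delta)\le K\,\frac N\delta,
\]
and the upper bound does not need convexity. For every $d\ge1$,
\[
cN\min\Bigl\{\frac1{\delta^{3/4}},\frac\kappa{\delta^{1/2}}\Bigr\}\le T^{\nm}(\delta)\le KN\min\Bigl\{\frac1{\delta^{3/4}},\frac\kappa{\delta^{1/2}}\Bigr\}\log^2\frac N\delta .
\]
\end{theorem}
The proof is in Appendix~\ref{app:tuned}.

\section{Discussion and Conclusion}
The lower bound $\delta^{-1/2}$ of \cite{source} improves to $\delta^{-1}$, and on $L$-smooth objectives it improves no further. Together with their clipped upper bound, this shows that clipping saves diagonal AdaGrad a factor $1/\delta$, up to logarithms, when the other parameters are fixed. No warm start can replace it. Indeed, the tuning that attains $KN/\delta$ takes $\epsilon_0$ so large that the method is essentially SGD, with a stepsize that depends on $\delta$.

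The results also show that anisotropic miscalibration has a cost of its own, which comes from coupling between coordinates. Fix a stepsize with $\varepsilon>8L^2h^2$. Every axis-aligned convex quadratic in the plane has failure probability $\widetilde O(T^{-2})$, by Theorem~\ref{thm:fixed}(c). The quadratic of Proposition~\ref{prop:tilt} is such a function rotated through an angle $O(T^{-1/2})$, and its failure probability is $\Omega(T^{-1})$.

These are worst-case statements, and the hard instances depend on the horizon and the tuning. As in \cite{source}, the problem class bounds the initial gap and not the distance to a minimizer. Our upper bounds assume a global smoothness constant, and the advantage of AdaGrad-Norm is proved only for convex objectives. We leave open the exact logarithmic factors and the two boundary cases $\sqrt\varepsilon\in\{Lh,2Lh\}$.

\appendix
\section{Proofs}

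A \emph{shock stream of size $B$} is an i.i.d.\ sequence $(W_t)$ that takes each of the values $\pm B$ with probability $q/2$ and is zero otherwise, where
\[
q=\min\{\sigma^2/(2B^2),\,1/T\}.
\]
Its variance is at most $\sigma^2/2$. For $s<T$, let $\mathcal E_s$ be the event that $W_s=-B$ and $W_t=0$ for all other $t<T$. These events are disjoint, and
\begin{equation}\label{eq:shock}
\PP(\mathcal E_s)=\tfrac q2(1-q)^{T-1}\ge q/6 .
\end{equation}
Each construction extends to higher dimensions by adding noiseless coordinates on which $f$ does not depend. We repeatedly use that one step changes a coordinate by at most $h$.

\subsection{Proof of Proposition~\ref{prop:tilt}}\label{app:tilt}
For $\beta>1$ the claim is Proposition~\ref{prop:one}(b), which is proved independently below. Assume $\beta\le1$. Put $\lambda=10^7\varepsilon/\Delta$ and $R=\sqrt{2\Delta/\lambda}$. Since $\kappa\ge\kappa_0$, we have $3\lambda\le L$ and $h\le\sqrt{\Delta/L}\le R/1000$. For $\theta\in(0,1]$, let
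\[
f(x)=\tfrac\lambda2\bigl[(x_1-\theta x_2)^2+(\theta x_2)^2\bigr],\qquad x_0=(R,R/\theta).
\]
The Hessian is positive definite with trace at most $3\lambda$, and $f(x_0)-f^\star=\Delta$. With $z_t=\theta x_{t,2}$,
\[
\nabla_t=\bigl(\lambda(x_{t,1}-z_t),\ \theta\lambda(2z_t-x_{t,1})\bigr).
\]

\paragraph{Step 1: choice of the tilt.} Define
\[
m_t=\frac{h\theta^2\lambda R}{\sqrt{\yi+(t+1)(\theta\lambda R)^2}+\epsilon_0}\le\theta h .
\]
If $\sum_{t<T}m_t\le R/20$ at $\theta=1$, take $\theta=1$ and no noise. We call this the slow case.

Otherwise, continuity gives $\theta\in(0,1)$ with $\sum_{t<T}m_t=R/20$. Then $R\le20hT$, so $T\ge50$. The sequence $m_t$ is nonincreasing and $\sqrt{t+1}\,m_t$ is nondecreasing. Hence $R/20\le2Tm_{T-1}$, and
\begin{equation}\label{eq:speed}
m_t\ge R/(40T)\qquad(t<T).
\end{equation}
In this case let $\xi_t=(W_t,0)$, where $W$ is a shock stream of size $B=180h\lambda T$. We work on $\mathcal E_s$ for some $s\le T/4$.

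\paragraph{Step 2: invariants.} In both cases we claim that, for $t\le T$,
\begin{equation}\label{eq:inv}
0.9R\le z_t\le R,\qquad z_t-h\le x_{t,1}\le R+2h,
\end{equation}
and that $x_{t,1}\le R+h$ as long as no shock has been applied. This holds at $t=0$. Suppose that it holds up to time $t<T$. For $r\le t$ we then have $|x_{r,1}-z_r|\le R$ and $2z_r-x_{r,1}\in[\frac34R,\frac32R]$. So each $g_{r,2}$ lies between $\frac34$ and $\frac32$ times $\theta\lambda R$, which gives
\begin{equation}\label{eq:clock}
m_r/2\le z_r-z_{r+1}\le2m_r\qquad(r\le t).
\end{equation}
Summing shows that $z_{t+1}\in[0.9R,R]$.

Now consider the first coordinate. A noiseless step puts $x_{t+1,1}$ in $[z_t-h,x_{t,1}]$ if $x_{t,1}>z_t$, and in $[x_{t,1},R+h]$ otherwise. At the shock, $g_{s,1}\le\lambda R-B\le-160h\lambda T$, so the coordinate increases, by at most $h$. Since $z_{t+1}\le z_t$, the induction is complete.

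In the slow case, it follows that $\|\nabla_t\|\ge\frac34\lambda R>\sqrt\varepsilon$ for all $t$, so failure is certain. We continue with the other case.

\paragraph{Step 3: the coordinates separate.} After the shock, the first denominator is at least $160h\lambda T$. Each step from time $s$ on therefore lowers $x_{t,1}$ by at most $R/(160T)$. By \eqref{eq:speed} and \eqref{eq:clock}, it lowers $z_t$ by at least $R/(80T)$. For $T/2\le t<T$, \eqref{eq:inv} now gives
\[
x_{t,1}-z_t\ge-h+\frac{(t-s)R}{160T}\ge\frac R{640}-\frac R{1000}\ge\frac R{2000}.
\]
There are at least $T/3$ such times, and $\lambda^2R^2=2\cdot10^7\varepsilon$. Thus $S_T\ge\lambda^2R^2/(1.2\cdot10^7)>\varepsilon$.

\paragraph{Step 4: probability.} Summing \eqref{eq:shock} over $s\le T/4$ gives
\[
\PP(S_T>\varepsilon)\ge\frac{Tq}{24}\ge c\min\Bigl\{1,\frac{\Delta^2\sigma^2}{h^2\varepsilon^2T}\Bigr\}=c\min\Bigl\{1,\frac N{\beta T}\Bigr\}.
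\]
Finally, $Tm_{T-1}\le R/20$ implies $20h\lambda\theta^2T\le\uD+\lambda R\,\theta\sqrt T$. At a fixed tuning we therefore have $\theta=O(T^{-1/2})$, which is the bound on the angle quoted in Section~5.\qed

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}
We take $d=1$.

\paragraph{Part (a).} Put $a=2\sqrt\varepsilon$ and $x_0=R=\Delta/a$, so that $h\le R$. Let $f$ be the Huber function with $f(0)=0$ and $f'(x)=\max\{-a,\min\{a,Lx\}\}$. Then $f(x_0)\le\Delta$, and $f'=a$ on $[R/2,\infty)$.

Let $M=a+\sigma^2/(2a)$. Let $Z_t$ be i.i.d., equal to $M$ with probability $a/M$ and zero otherwise. It has mean $a$ and variance $\sigma^2/2$. Put $m=\lfloor R^2M/(256h^2a)\rfloor$. By Markov's inequality, the event
\[
\mathcal Z=\Bigl\{\#\{t<m:Z_t\ne0\}\le4ma/M\ \text{ and }\ \sum_{t<T}Z_t\le4aT\Bigr\}
\]
has probability at least $1/2$. Set $\xi_t=Z_t-a+W_t$. Here $W\equiv0$ if $m\ge T$, and otherwise $W$ is an independent shock stream of size $B=M+16haT/R$. While $x_t\ge R/2$, we have $g_t=Z_t+W_t$.

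Before any shock, the $j$th nonzero gradient moves the iterate left by at most $h/\sqrt j$. On $\mathcal Z$, such steps at times $t<m$ total at most $2h\sqrt{4ma/M}\le R/4$. If $m\ge T$, this already gives $S_T=4\varepsilon$ on $\mathcal Z$.

If $m<T$, work on $\mathcal Z\cap\mathcal E_s$ with $s\le m$. The shock moves the iterate right and raises the denominator to at least $16haT/R$. All later steps together move it left by at most $R/4$. So $x_t\ge R/2$ throughout, and $S_T=4\varepsilon$. Hence $p_T\ge(m+1)q/12$.

Put $\chi=R^2\sigma^2/(h^2a^2T)=N/(16\beta T)$. The inequalities $T\ge m+1\ge R^2M/(256h^2a)$ give $m+1\ge\chi T/512$ and, since $h\le R$, also $B\le272haT/R$. Thus $q\ge c\min\{1,\chi\}/T$, and (a) follows.

\paragraph{Part (b).} Suppose first that $T=1$ or $\uD\ge8h\varepsilon T/\Delta$. Take $f(x)=2\varepsilon x^2/\Delta$, a point $x_0>0$ with $f(x_0)=\Delta$, and no noise. Then $f'(x_0)^2=8\varepsilon$, which settles $T=1$. If $\uD\ge8h\varepsilon T/\Delta$, each step multiplies $x_t$ by a factor in $[1-1/(2T),1]$. So $x_t\ge x_0/2$ and $S_T\ge2\varepsilon$.

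Otherwise let $\bar h=\min\{h,\sqrt{\Delta/L}\}$, so that $L^2\bar h^2=\min\{\beta,1\}L\Delta\ge64\varepsilon$. Take $f(x)=Lx^2/2$ and $x_0=0$, and let the noise be a shock stream of size $B=16\varepsilon T/(L\bar h)$. Both $\uD$ and $B$ are at most $hB/\bar h$. On $\mathcal E_s$ with $s+1\le T/2$, we therefore have
\[
b\coloneqq x_{s+1}=hB/D_{s+1}\ge hB/(\uD+B)\ge\bar h/2 .
\]
If $x_t\ge b/2$ for all $s<t<T$, then $S_T\ge L^2b^2/8\ge2\varepsilon$. If not, let $t'>s$ be the first time with $x_{t'}<b/2$. For $s<t<t'$, the step has length at most $hLx_t/D_{s+1}=(b/B)Lx_t$. Hence $\sum_{s<t<t'}Lx_t\ge B/2$, and $TS_T\ge(Lb/2)(B/2)\ge2\varepsilon T$. There are at least $T/3$ choices of $s$, so $p_T\ge Tq/18$. This is (b).

\paragraph{Part (c).} Take $f(x)=Lx^2/2$ and $x_0=0$, and fix a large constant $k>\max\{2,2Lh\}$. Suppose that a shock $-B$, with $B\to\infty$, arrives when $0\le x_t\le h$ and $y_t=o(B^2)$. It moves the iterate right by $h-o(1)$. Each later noiseless step multiplies the iterate by a factor in $[1-2Lh/B,1]$.

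For the first claim, let the noise be a stream $W$ of size $kT$. The union of the events $\mathcal E_s$ with $s\le T/k$ has probability $\Omega(T^{-1})$. On it, $x_t\ge(1-2Lh/k)h-o(1)$ for all $s<t<T$.

For the second claim, add an independent stream $W'$ of size $\sqrt T$, with events $\mathcal E'_{s'}$. Consider $\mathcal E'_{s'}\cap\mathcal E_s$ for $s'\le T/k$ and $s'<s\le s'+\sqrt T/k$. There are $\Omega(T^{3/2})$ such disjoint events, and each has probability $\Omega(T^{-1}\cdot T^{-2})$. On each of them, $y_s=O(T)$ and $h\ge x_s\ge(1-2Lh/k)h-o(1)$. Hence $x_t\ge2h(1-2Lh/k)^2-o(1)$ for all $s<t<T$.

With $j\in\{1,2\}$ streams, we have shown that $S_T\ge(1-1/k)(1-2Lh/k)^4(jLh)^2-o(1)$ on the relevant event. If $\sqrt\varepsilon<jLh$, this exceeds $\varepsilon$ for large $k$ and $T$.\qed

\subsection{Proofs of the Auxiliary Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
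Taking $z=x$ shows that $f_a\le f$. If $\|\nabla f(x)\|\le a$, convexity gives $f(z)+a\|x-z\|\ge f(x)$ for all $z$, so $\Phi_a(x)=0$. Subtracting the subgradient inequality for $f_a$ from the smoothness inequality for $f$ gives the first part of \eqref{eq:semi}. The second part follows by taking $x'=x-v(x)/L$ and using $\Phi_a(x')\ge0$.

Since $f_a$ is $a$-Lipschitz, $\|\nabla f-v_a\|\le a$. This gives the first part of \eqref{eq:excess}. Where $\|\nabla f\|\le a$, we have $v_a=0$ by \eqref{eq:semi}, and the second part is trivial. Elsewhere it follows from $2\ip{v_a}{\nabla f}=\|v_a\|^2+\|\nabla f\|^2-\|\nabla f-v_a\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write
\[
hw_t=\Gamma_t(\nabla_t+\zeta_t),\qquad \zeta_t=\xi_t+(\widehat D_t-D_{t+1})w_t .
\]
For AdaGrad-Norm, $|\widehat D_t-D_{t+1}|\le\|\xi_t\|$ and $\|w_t\|\le1$. For diagonal AdaGrad, the same bounds hold in each coordinate. In both cases $\|(\widehat D_t-D_{t+1})w_t\|\le\|\xi_t\|\min\{1,\|w_t\|\}$. Thus $\|\zeta_t\|\le2\|\xi_t\|$. By Cauchy--Schwarz, $b_t=\EE_{t-1}\zeta_t$ satisfies $\|b_t\|^2\le\sigma^2\EE_{t-1}\|w_t\|^2$. Using $\|\Gamma_t\|\le\gamma$ and \eqref{eq:align},
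\[
\EE_{t-1}\ip{v_t}{hw_t}\ge A_t-\tfrac14\ip{v_t}{\Gamma_tv_t}-\ip{b_t}{\Gamma_tb_t}\ge\tfrac12A_t-\gamma\sigma^2\EE_{t-1}\|w_t\|^2 .
\]
Now apply \eqref{eq:semi} with $x'=x_t-hw_t$, and set $X_t=-h\ip{v_t}{w_t-\EE_{t-1}w_t}$. Then $|X_t|\le2h\sqrt n\|v_t\|\le2h\sqrt{2nL\Phi(x_t)}$, and
\[
\EE_{t-1}X_t^2\le\EE_{t-1}\ip{\Gamma_tv_t}{\zeta_t}^2\le4\sigma^2\gamma\ip{v_t}{\Gamma_tv_t}\le8\gamma\sigma^2A_t .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We use three events, each of probability at least $1-\delta/3$. Note that $\Lambda\ge\log(3/\delta)\ge1$.

First, $\|\nabla_t\|\le\sqrt{2L\Delta}+Lh\sqrt n\,T$, so $\EE\sum_{t<T}\|g_t\|^2\le T(\sigma^2+4L\Delta+2nL^2h^2T^2)$. For each accumulator $y$,
\[
\frac{y_{t+1}-y_t}{(\sqrt{y_{t+1}}+\epsilon_0)^2}\le\log\frac{y_{t+1}+\epsilon_0^2}{y_t+\epsilon_0^2},\qquad y_0+\epsilon_0^2\ge\uD^2/2 .
\]
Telescoping and Markov's inequality give the first event, $\sum_{t<T}\|w_t\|^2\le n\Lambda$.

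Second, a random variable $Y\in[0,1]$ satisfies $\EE e^{-Y}\le e^{-\EE Y/2}$. Hence the process $\exp\bigl(\frac1n\sum_{r<t}(\frac12\EE_{r-1}\|w_r\|^2-\|w_r\|^2)\bigr)$ is a supermartingale. The second event is that its final value is at most $3/\delta$. Together with the first, it gives $\sum_{t<T}\EE_{t-1}\|w_t\|^2\le4n\Lambda$.

Third, let $\iota_r=\one\{\rho\le r,\ \Phi(x_r)\le F\}$ and $1/\mu=2h\sqrt{2nLF}+32\gamma\sigma^2$. Then $|\mu\iota_rX_r|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\EE_{r-1}e^{\mu\iota_rX_r}\le e^{\mu\iota_rA_r/4}$. The maximal inequality for nonnegative supermartingales gives the third event,
\[
\sum_{r<t}\iota_r\bigl(X_r-\tfrac14A_r\bigr)\le\Lambda/\mu\qquad\text{for all }t\le T .
\]

Suppose that all three events hold and that $\rho<T$. If $\rho<t\le T$ and $\Phi(x_r)\le F$ for $\rho\le r<t$, summing Lemma~\ref{lem:step} gives
\begin{align*}
\Phi(x_t)+\frac14\sum_{\rho\le r<t}A_r&\le\Phi_0+2h\Lambda\sqrt{2nLF}+36n\gamma\sigma^2\Lambda+\tfrac12nLh^2\Lambda\\
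&\le\Phi_0+\tfrac12F+36n\nu\Lambda^2=F .
\end{align*}
Here we used $2h\Lambda\sqrt{2nLF}\le F/2+4nLh^2\Lambda^2$. Since $\Phi$ and $A_r$ are nonnegative, induction on $t$ proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Let $Y$ be the sum in \eqref{eq:occ}. Every time counted in it has $\widehat D_t\le D_t+\|\nabla_t\|\le H+\sqrt Y$. So $Y\le u(H+\sqrt Y)$, and $Y\le2uH+u^2\le JH$.

We will use that, for $s\le s'$,
\begin{equation}\label{eq:grow}
\sum_{r=s}^{s'}\|g_r\|^2=y_{s'+1}-y_s\ge(D_{s'+1}-D_s)^2 .
\end{equation}
If $D_t\ge H$ for some $t<\tau_u$, then \eqref{eq:grow} gives $\sum_{r<\tau_u}\one\{D_r<H\}\|g_r\|^2\ge H^2/4$. By \eqref{eq:occ}, this sum has mean at most $JH+\sigma^2T$. Markov's inequality proves \eqref{eq:base}.

To prove \eqref{eq:rec}, define
\[
Q=\sum_{r<\tau_u}\one\{\|\nabla_r\|>a\}\frac{\|g_r\|^2}{\max\{D_r,H\}^2}.
\]
When $\|\nabla_r\|>a$, we have $\EE_{r-1}\|g_r\|^2\le(1+\sigma^2/a^2)\|\nabla_r\|^2$. Group these times according to the index $k$ with $H_k\le D_r<2H_k$. The $k$th group is nonempty with probability at most $\pi_a(H_k)$. By \eqref{eq:occ}, its sum of $\|\nabla_r\|^2$ is always at most $2JH_k$. Hence
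\begin{equation}\label{eq:Q}
\EE Q\le2J\Bigl(1+\frac{\sigma^2}{a^2}\Bigr)\sum_{k\ge0}\frac{H_k\pi_a(H_k)}{\max\{H_k,H\}^2}.
\end{equation}
Put $a'=a+Lh$. Steps have length at most $h$, so
\begin{equation}\label{eq:jump}
\|\nabla_r\|\le a\quad\Longrightarrow\quad\|\nabla_{r+1}\|\le a' .
\end{equation}
Let $\rho$ be the first time with $D_\rho\ge H/2$ and $\|\nabla_\rho\|\le a'$. Let $\rho'$ be the first later time with $\|\nabla_{\rho'}\|>a'+\eta$. Cap both times at $\tau_u$. Suppose that some $t<\tau_u$ has $D_t\ge H$ and $\|\nabla_t\|>a'+\eta$. Then $t\ne\rho$, which leaves two cases.

\emph{Case 1: $t<\rho$.} Let $s$ and $s'$ be the first indices with $D_{s+1}\ge H/2$ and $D_{s'+1}\ge H$. Then $0\le s\le s'<t$ and $D_s<H/2$. For $s\le r\le s'$, we have $r+1<\rho$ and $D_{r+1}\ge H/2$. Thus $\|\nabla_{r+1}\|>a'$, and $\|\nabla_r\|>a$ by \eqref{eq:jump}. Also $D_r<H$. So \eqref{eq:grow} gives $Q\ge1/4$, and this case has probability at most $4\EE Q$.

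\emph{Case 2: $t>\rho$.} Let $G=\Phi_{a'}(x_{\rho'})-\Phi_{a'}(x_\rho)$. This variable is nonnegative on every path, since either $\rho=\rho'=\tau_u$ or $\Phi_{a'}(x_\rho)=0$. In the present case, $G\ge\eta^2/(2L)$ by \eqref{eq:excess}.

Write $G$ as the sum of the increments of $\Phi_{a'}$ over $\rho\le r<\rho'$. Membership of $r$ in this range is $\mathcal F_{r-1}$-measurable. If $\|\nabla_r\|\le a$, the increment is zero by \eqref{eq:jump}. Otherwise, its conditional mean is at most $\nu\EE_{r-1}\|w_r\|^2$ by Lemma~\ref{lem:step}. In this range $D_r\ge H/2$, so $\|w_r\|\le2\|g_r\|/\max\{D_r,H\}$. Therefore $\EE G\le4\nu\EE Q$, and this case has probability at most $8L\nu\EE Q/\eta^2$.

Adding the two cases and applying \eqref{eq:Q} proves \eqref{eq:rec}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
The lower bounds are Propositions~\ref{prop:tilt} and~\ref{prop:one}. For the exponent $2$, note that $2Lh<\sqrt\varepsilon$ implies $\beta\le1$, and that the instance of Proposition~\ref{prop:one}(a) is separable.

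For the upper bounds, let $\lesssim$ hide constants and powers of $\log T$, uniformly over instances. Apply Lemma~\ref{lem:energy} to $f-f^\star$, with $\rho=0$ and $\delta=T^{-2}$. For $u=4F/h=O(\log^2T)$, it gives $\PP(\tau_u<T)\le T^{-2}$.

\paragraph{Step 1: exponent $1$.} For either method and large $T$, \eqref{eq:conv} shows that $\tau_u=T$ and $S_T>\varepsilon$ force $\sqrt{\Xi_T}\ge\varepsilon T/(4u)$. Since $\EE\Xi_T\le\sigma^2T$, we get $p_T\lesssim T^{-1}$. This proves (a) and the first line of (b).

\paragraph{Step 2: reduction to $\pi_a$.} Consider AdaGrad-Norm, for which $J\lesssim1$. Fix $a<\sqrt\varepsilon$ and put $H^\ast=(\varepsilon-a^2)T/J$, which exceeds $2\uD$ for large $T$. Suppose that $\tau_u=T$ and that no $t<T$ has both $\|\nabla_t\|>a$ and $D_t\ge H^\ast$. Then \eqref{eq:occ} gives $TS_T\le JH^\ast+a^2T=\varepsilon T$. Hence
\[
\PP(S_T>\varepsilon)\le T^{-2}+\pi_a(H^\ast).
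\]
We also record that $\sum_k\max\{H_k,H^\ast\}^{-2}\lesssim T^{-2}$.

\paragraph{Step 3: exponent $3/2$.} If $\sqrt\varepsilon>Lh$, fix $\eta>0$ with $a=Lh+2\eta<\sqrt\varepsilon$. We have $H_k\pi_\eta(H_k)\lesssim\sqrt T$ uniformly in $k$. This is trivial when $H_k\le\sqrt T$, and follows from \eqref{eq:base} otherwise. Now \eqref{eq:rec} gives $\pi_a(H^\ast)\lesssim\sqrt T\cdot T^{-2}$.

\paragraph{Step 4: exponent $2$.} If $\sqrt\varepsilon>2Lh$, fix $\eta>0$ with $a=2Lh+3\eta<\sqrt\varepsilon$. Apply \eqref{eq:rec} with $\pi_\eta\le1$ and $\sum_kH_k/\max\{H_k,H\}^2\le4/H$. This gives $H_k\pi_{Lh+2\eta}(H_k)\lesssim1$ uniformly in $k\ge2$, and the same bound is trivial for $k\le1$. A second application of \eqref{eq:rec} gives $\pi_a(H^\ast)\lesssim T^{-2}$. This completes (b).

\paragraph{Step 5: separable objectives.} Each coordinate of diagonal AdaGrad runs one-dimensional AdaGrad-Norm on $f_i$. Both assumptions hold for that run, with the joint filtration. If $S_T>\varepsilon$, some coordinate has average squared derivative above $\varepsilon/d>4L^2h^2$. Step~4 and a union bound prove (c).\qed

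\subsection{Proof of Theorem~\ref{thm:tuned}}\label{app:tuned}

\paragraph{Step 1: lower bounds.} Suppose that $p_T\le\delta\le\delta_0$, where $\delta_0$ is smaller than the constants $c$ in Propositions~\ref{prop:tilt} and~\ref{prop:one}. For diagonal AdaGrad, Proposition~\ref{prop:tilt} gives $T\ge cN/\delta$.

For AdaGrad-Norm we use Proposition~\ref{prop:one}. If $\beta>1$, part (b) gives $T\ge cN/\delta$. If $\beta<64/\kappa$, part (a) gives $T\ge c\kappa N/\sqrt\delta$. In between, both $T\ge cN/(\beta\sqrt\delta)$ and $T\ge c\beta N/\delta$ hold. Their geometric mean is $T\ge cN\delta^{-3/4}$.

\paragraph{Step 2: upper bound for diagonal AdaGrad.} Take
\[
T=\lceil2^{14}N/\delta\rceil,\qquad \gamma=\sqrt{\Delta\delta/(L\sigma^2T)},\qquad \yi=0,\qquad h=\gamma\epsilon_0 .
\]
Then $L\gamma\le1/32$, because $\varepsilon\le\sigma^2$. With probability at least $1-\delta/2$, we have $\Xi_T\le2\sigma^2T/\delta$. On this event, the inequality $\|\nabla_{t+1}\|\le(1+L\gamma)\|\nabla_t\|+L\gamma\|\xi_t\|$ bounds $U_T$ independently of $\epsilon_0$ and of the instance. By \eqref{eq:Dhat}, we can therefore fix $\epsilon_0$ so large that $\|\widehat D_t\|\le2\epsilon_0$ on this event, and also $\gamma\sigma^2\le Lh^2$. For the pair $(f-f^\star,\nabla f)$ this gives $A_t\ge\gamma\|\nabla_t\|^2/2$.

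The Dubins--Savage inequality \cite{DS} states that square-integrable martingale differences satisfy
\[
\PP\Bigl(\exists\,t:\ \sum_{r<t}X_r\ge b+b'\sum_{r<t}\EE_{r-1}X_r^2\Bigr)\le\frac1{1+bb'}\qquad(b,b'>0).
\]
Take $b=64\gamma\sigma^2/\delta$ and $b'=1/(32\gamma\sigma^2)$. Then $\sum_{t<T}X_t\le b+\frac14\sum_{t<T}A_t$ with probability at least $1-\delta/2$. On both events, summing Lemma~\ref{lem:step} and using $h\|w_t\|\le\gamma\|g_t\|$ gives
\[
\tfrac18\gamma U_T\le\Delta+64\gamma\sigma^2/\delta+L\gamma^2\bigl(2U_T+3\sigma^2T/\delta\bigr).
\]
Since $L\gamma\le1/32$ and $\sigma^2\le\varepsilon N$,
\[
S_T\le64\varepsilon\sqrt{N/(\delta T)}+1024\,\varepsilon N/(\delta T)\le\varepsilon .
\]
Convexity was not used.

\paragraph{Step 3: calibration of AdaGrad-Norm.} Let $\omega=\max\{\delta^{1/4},1/\kappa\}$ and $\mathcal L=\log(\kappa T/\delta)$. Choose $h$ and the warm start by
\[
\beta=c_1\omega/\mathcal L^2,\qquad \uD=\sigma^2/(Lh),
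\]
where $c_1\le1$ is a small universal constant. Then $\nu=2\beta\Delta$. We will apply Lemma~\ref{lem:energy} with $\delta/4$ in place of $\delta$. Since $L^2h^2\le L\Delta\le\kappa\sigma^2$, its logarithm satisfies $\Lambda\le\log(12(1+14\kappa^2T^3)/\delta)\le K\mathcal L$. So we can fix $c_1$ such that
\[
72\nu\Lambda^2\le F_1\coloneqq\omega\Delta/100 .
\]
Put $u=12\Delta/h$ and $V=u^2\sigma^2/\varepsilon=144\varepsilon N/\beta$. Then $u^2\le V$ and $2u\uD\le V$. Choose $T$ such that
\begin{equation}\label{eq:T}
V/\sqrt\delta\le\varepsilon T/176 .
\end{equation}
This condition reads $T\ge K\mathcal L^2N/(\omega\sqrt\delta)$. Since $\kappa\le N$, it is met by some $T$ within the claimed upper bound.

Let $a=\sqrt{\varepsilon/2}$, and let $\rho$ be the first time with $\|\nabla_\rho\|\le a$, capped at $T$. Apply Lemma~\ref{lem:energy} to $f-f^\star$ from time $0$, and to $\Phi_a$ from time $\rho$ with $\Phi_0=0$. By \eqref{eq:excess}, with probability at least $1-\delta/2$,
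\begin{equation}\label{eq:good}
\tau_u=T,\qquad \Phi_a(x_t)\le F_1\ \ (\rho\le t<T),\qquad \sum_{\rho\le t<T}\Gamma_t(\|\nabla_t\|^2-a^2)_+\le8F_1 .
\end{equation}

\paragraph{Step 4: before time $\rho$.} Let $\tau=\min\{\rho,\tau_u\}$. On every sample path, \eqref{eq:conv} gives
\[
\varepsilon\tau/2\le U_\tau\le2V+2u\sqrt{\Xi_\tau}.
\]
Also $\EE\Xi_\tau\le\sigma^2\EE\tau$, because $\{t<\tau\}\in\mathcal F_{t-1}$. By Jensen's inequality, $z=\sqrt{\varepsilon\EE\tau/V}$ satisfies $z^2\le4+4z$. Hence $z\le5$ and $u^2\EE\Xi_\tau\le25V^2$. Markov's inequality now shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:markov}
u\sqrt{\Xi_\tau}\le10V/\sqrt\delta\qquad\text{and}\qquad\Xi_T\le4\sigma^2T/\delta .
\end{equation}
From now on assume \eqref{eq:good} and \eqref{eq:markov}, which hold together with probability at least $1-\delta$. Then $\tau=\rho$, and \eqref{eq:T} gives $U_\rho\le22V/\sqrt\delta\le\varepsilon T/8$.

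\paragraph{Step 5: after time $\rho$.} Suppose first that $\omega=1/\kappa$. Then $2LF_1=\varepsilon/50$. For $\rho\le t<T$, \eqref{eq:excess} gives $\|\nabla_t\|^2\le(\sqrt{\varepsilon/2}+\sqrt{\varepsilon/50})^2=0.72\varepsilon$. Thus $S_T\le\varepsilon/8+0.72\varepsilon<\varepsilon$.

Suppose instead that $\omega=\delta^{1/4}$. Since $8F_1/h\le\omega u$, the bounds \eqref{eq:Dhat} and \eqref{eq:good} give
\[
U_T\le\tfrac18\varepsilon T+\tfrac12\varepsilon T+\omega u\bigl(\uD+\sqrt{U_T}+\sqrt{\Xi_T}\bigr).
\]
Here $\omega u\uD\le V$ and $\omega u\sqrt{U_T}\le U_T/8+2V$. By \eqref{eq:markov}, also $\omega u\sqrt{\Xi_T}\le2(\varepsilon TV/\sqrt\delta)^{1/2}$. Using \eqref{eq:T}, we conclude that
\[
\tfrac78U_T\le\Bigl(\frac58+\frac3{176}+\frac2{\sqrt{176}}\Bigr)\varepsilon T\le\tfrac78\varepsilon T .
\]
So $S_T\le\varepsilon$ in this case as well.\qed

\end{document}
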